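# Minimax Dating of a Change-Point inside a Volatility Burst

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear regression with one break, sampled $T$ times over a fixed span, whose error volatility may explode around the break date, as in Casini and Perron (2018a). The regressors are Brownian. The volatility is deterministic and unknown, has bounded integrated variance, and is symmetric about the break up to a Hölder discrepancy. We find the minimax rate for the break date for all bounded shifts of larger order than $T^{-1/2}$. With exact symmetry and a fixed shift, the best rate for the break fraction is $T^{2/3}$, whereas least-squares can be slowed to $T^{1/2}$. For shifts of order at most $T^{-1/4}$, exactly symmetric bursts leave the classical minimax rate unchanged. For symmetric unimodal bursts and shifts of larger order than $T^{-1/4}$, we also obtain the exact constant. Allowing randomization, the shortest uniformly valid 95% interval of fixed length has half-length asymptotic to $c\,(VT/r^2)^{1/3}$ observations. Here $r$ is the size of the shift, $V$ bounds the integrated variance of the burst, and $c\in[0.97,1.17]$ is identified through a Gaussian limit experiment.

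## 1 Introduction

For a linear regression with one break, observed at spacing $h=1/T$ over a fixed span, we determine how precisely the break can be dated when the error volatility may explode around it. The question comes from Casini and Perron (2018a), hereafter CP. To represent the uncertainty about the date, they take a shift of order $h^{1/4}$ and multiply the volatility by a factor of order $h^{-1/4}$ on a window centered at the break. The window has length of order $h^{1-\kappa}$ with $0<\kappa<1/2$, so the integrated variance stays bounded. They obtain the rate $T^{1-\kappa}$ for the least-squares break fraction in this design, and the rate $T$ when the shift and the volatility are fixed. We keep the centering and the bound on the integrated variance, leave the shape of the burst unknown, and allow any estimator.

The theory for noise of bounded level is well developed. With a signal-to-noise ratio $r$, least-squares misses the date by an order of $r^{-2}$ observations [Yao (1987), Bai (1997)]. This order is optimal [see, e.g., Ibragimov and Has'minskii (1981), Verzelen et al. (2023) and, for distribution-free confidence sets, Hore and Ramdas (2026)]. Harris et al. (2020) and Kurozumi and Skrobotov (2023) correct for time-varying volatility by weighting. Qu and Perron (2007) exploit a simultaneous break in the variance, Bibinger et al. (2017) give minimax results for changes in volatility itself, and Christensen et al. (2022) test for drift bursts under exploding volatility. We know of no minimax theory for dating a coefficient break inside an unbounded burst.

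We show that a burst has two opposite effects. It hides the change in the coefficients, but it also reveals its own center, and a tall burst with bounded integral must be narrow. Theorem 3.1 gives the resulting minimax rate, with no smoothness or monotonicity imposed on the burst. Under exact symmetry the minimax error is of order
$$\max\{r^{-2},\,(T/r^2)^{1/3}\}$$
observations, while least-squares can miss by $\sqrt T/r$. The two terms meet when $r$ is of order $h^{1/4}$, which is CP's calibration. For symmetric unimodal bursts and $Tr^4\to\infty$, Theorem 4.1 gives the exact minimax coverage of fixed-length intervals and the least favorable shape. The limit experiment combines a Brownian change-point with a regular Gaussian shift, and the product of their information coefficients is at least 8.

The closest methodological work concerns the center of symmetry of an unknown signal or density [Dalalyan et al. (2006), Compton and Valiant (2025)]. There symmetry is the only source of information, whereas here the same unknown function also sets the noise level of a second source. Comparing counts on the two sides of a candidate center is a device used by Compton and Valiant. We also borrow truncation from Mancini (2009), pairwise testing from Birgé (2006), the use of a least favorable score from Huber (1964), and quasi-posteriors from Chernozhukov and Hong (2003) and Casini and Perron (2018b).

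Section 2 sets out the model. Section 3 gives the rate and Section 4 the exact constant. Section 5 treats confidence intervals and returns to CP's design. Section 6 concludes. All proofs are in the Supplemental Material that follows the references.

## 2 Model and Assumptions

We write $\overline\Phi$ for the standard normal upper tail, $\Rightarrow$ for weak convergence and $\triangleq$ for a definition. The notation $a_T\asymp b_T$ means that $a_T/b_T$ is bounded away from zero and infinity. The span is normalized to one, and
$$dY_t=\big(\theta+\delta\,\mathbf 1\{t>\lambda_0\}\big)'dX_t+\sigma_t\,dW_{e,t},\qquad 0\le t\le1. \tag{2.1}$$
The vectors $\theta$ and $\delta$ are unknown, and some entries of $\delta$ may be zero. We observe $(Y,X)$ at times $0,h,\ldots,Th=1$.

**Assumption 2.1.** *$X$ is a driftless vector Brownian motion with a fixed positive definite covariance matrix $\Sigma$. $W_e$ is an independent standard Wiener process. The function $t\mapsto\sigma_t$ is deterministic and measurable, and may depend on $T$.*

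**Assumption 2.2.** *For a fixed $\pi_0\in(0,1/2)$, the break date $T_b^0\triangleq T\lambda_0$ belongs to $\mathcal T\triangleq\mathbb Z\cap[\pi_0T,(1-\pi_0)T]$. The shift satisfies $\delta'\Sigma\delta=r^2$, where $r=r_T$ is bounded and $Tr^2\to\infty$.*

**Assumption 2.3.** *For fixed $V>0$, $L\ge0$ and $H\in[0,1]$: (i) $\sigma_t^2\ge1$ and $\int_0^1(\sigma_t^2-1)\,dt\le V$; (ii) $|\log\sigma^2_{\lambda_0+x}-\log\sigma^2_{\lambda_0-x}|\le Lx^H$ for $0<x\le\pi_0$.*

Part (i) normalizes the floor of the variance and bounds the area above it. It does not bound the height. With $L=0$, part (ii) is exact symmetry. With $L>0$, it allows a symmetric burst to multiply a Hölder continuous baseline. CP's burst adds $O(h^{1/2-\kappa})$ to the integrated variance, so it is covered when their baseline is deterministic, positive and Hölder continuous.

Dividing the increments by $\sqrt h$ gives
$$y_k=x_k'\theta+x_k'\delta\,\mathbf 1\{k>T_b^0\}+\sqrt{v_k}\,\varepsilon_k,\qquad v_k\triangleq T\int_{(k-1)h}^{kh}\sigma_t^2\,dt, \tag{2.2}$$
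where the $x_k\sim\mathscr N(0,\Sigma)$ and $\varepsilon_k\sim\mathscr N(0,1)$ are all independent. Let $\mathcal P_T$ be the set of laws satisfying Assumptions 2.1–2.3. Procedures may be randomized and may use $(r,V,L,H,\pi_0)$. Remark 4.1 removes the need to know $r$.

## 3 Minimax Convergence Rate

Define
$$m_T\triangleq\max\Big\{r^{-2},\ \ (T/r^2)^{1/3},\ \ \big(LT\,r^{-2-2H}\big)^{1/(2+H)}\Big\},\qquad n_T\triangleq\frac{T}{r^2m_T}.$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) There is a $C<\infty$ such that, for every $M>0$, the estimator $\widetilde T_b$ of Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_T}P\big(|\widetilde T_b-T_b^0|>Mm_T\big)\le C/M.$$

*(ii) For each $\alpha\in(0,1)$ there is a $c>0$ such that the following holds for all large $T$. Every estimator satisfies $\sup_{P\in\mathcal P_T}P(|\widehat T_b-T_b^0|\ge cm_T)\ge1/3$. Every confidence set with coverage at least $1-\alpha$ throughout $\mathcal P_T$ has expected cardinality at least $cm_T$ under some $P\in\mathcal P_T$.*

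For a fixed shift, the minimax rate for $\lambda_0$ is therefore $T^{2/3}$ if $L=0$ and $T^{(1+H)/(2+H)}$ if $L>0$. The lower bound uses smooth volatility functions. Hence the rate $T$ in CP's Proposition 3.2 cannot be made uniform, by any estimator, over continuous volatilities satisfying Assumption 2.3. Part (ii) also applies to disconnected sets such as highest density regions. If $L=0$ and $r=O(T^{-1/4})$, then $m_T\asymp r^{-2}$, as with constant volatility.

The three terms have a simple interpretation. A burst spread over $n\le T$ observations can have variance of order $T/n$, which hides the change in the coefficients over $T/(nr^2)$ observations. Its center can be found with a sampling error of order $\sqrt n$ and a bias of order $Ln(n/T)^H$. The width $n_T$ balances these effects.

Our estimator uses small residuals to learn about the coefficients and counts large residuals to locate the burst. Let $\chi(x)\triangleq\mathbb E[\xi^2\mathbf 1\{\xi^2\le x\}]$ for $\xi\sim\mathscr N(0,1)$. Let $\chi_0>0$ be its value at the first quartile of $\xi^2$.

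**Algorithm 1.**

1. Compute least-squares coefficients $\widehat\theta_1$ and $\widehat\theta_2$ from the first and the last $T_0\triangleq\lfloor\pi_0T/2\rfloor$ observations. For $T_0<k\le T-T_0$, set
$$\widehat e_k\triangleq y_k-x_k'(\widehat\theta_1+\widehat\theta_2)/2,\qquad z_k\triangleq x_k'(\widehat\theta_2-\widehat\theta_1).$$
2. With $n\triangleq\lfloor\pi_0n_T/4\rfloor$ and $K\triangleq8(1+V+r^2)T/n$, set
$$I_k\triangleq\mathbf 1\{\widehat e_k^{\,2}>K\},\qquad q_k\triangleq\widehat e_kz_k(1-I_k),\qquad A(t)\triangleq\frac1n\sum_{i=1}^n\sum_{j=1}^i(I_{t+j}-I_{t+1-j}).$$
3. Compare each pair $t<t'$ in $\mathcal T$ using $Q\triangleq\sum_{t<k\le t'}q_k$. If $|Q|>\chi_0r^2(t'-t)/54$, the winner is $t$ when $Q>0$ and $t'$ when $Q<0$. Otherwise the winner is $t'$ when $A(\lfloor(t+t')/2\rfloor)>0$, and $t$ when not.
4. Let $\mathrm{rad}(t)$ be the largest distance from $t$ to a date that beats it, or zero if none does. Let $\widetilde T_b$ be the smallest minimizer of $\mathrm{rad}$.

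Least-squares does not attain the minimax rate under symmetry. Let $\widehat T_b^{\mathrm{LS}}$ minimize the sum of squared residuals over $\mathcal T$, with all coefficients allowed to change.

**Proposition 3.1.** *Let Assumptions 2.1–2.2 hold with $T_b^0=\lfloor T/2\rfloor$. Put $w=\lfloor\sqrt T/r\rfloor$ and $\sigma_t^2=1+\frac{VT}{2w}\mathbf 1\{|Tt-T_b^0|\le w\}$, so that Assumption 2.3 holds with $L=0$. Then*
$$\lim_{\epsilon\downarrow0}\ \limsup_{T\to\infty}P\big(|\widehat T_b^{\mathrm{LS}}-T_b^0|\le\epsilon\sqrt T/r\big)=0.$$

## 4 Limit Experiment and Exact Constant

We now consider the range in which the cube root dominates, with volatility rising toward the break.

**Assumption 4.1.** *$L=0$, the function $x\mapsto\sigma^2_{\lambda_0+x}$ is nonincreasing on $(0,\pi_0]$, and $Tr^4\to\infty$.*

Let $\mathcal U_T$ be the corresponding subset of $\mathcal P_T$, and let $m\triangleq(VT/r^2)^{1/3}$. Take a two-sided standard Wiener process $W$ and an independent $\xi\sim\mathscr N(0,1)$. For $a>0$ and $b\ge0$, define
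$$\Lambda_{a,b}(u)\triangleq\exp\Big\{aW(u)-\frac{a^2|u|}2+b\,\xi u-\frac{b^2u^2}2\Big\},\qquad u\in\mathbb R.$$
The terms in $a$ will come from the change in the coefficients, and those in $b$ from the position of the burst. For $c>0$, let $\widehat u_c$ maximize $d\mapsto\int_{d-c}^{d+c}\Lambda_{a,b}$. Set
$$\Pi_c(a,b)\triangleq P(|\widehat u_c|\le c),\qquad \Pi^*_\beta(c)\triangleq\inf_{a^2b^2\ge\beta}\Pi_c(a,b).$$

**Lemma 4.1.** *(i) The maximizer $\widehat u_c$ is a.s. unique and its law has no atoms. Moreover $\Pi_c(a,b)=\mathbb E\,\mathcal M_c(\Lambda_{a,b})$, where $\mathcal M_c(f)\triangleq\max_d\int_{d-c}^{d+c}f\big/\int f$.*

*(ii) With $\varrho\triangleq(a^2c/2+b^2c^2)^{1/2}$,*
$$2\overline\Phi(\varrho)\le1-\Pi_c(a,b)\le4\overline\Phi(\varrho).$$

*(iii) $\Pi_\beta^*(c)$ is continuous in $(\beta,c)\in(0,\infty)^2$ and strictly increasing in $c$.*

**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 4.1, for every $c>0$,*
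$$\lim_{T\to\infty}\ \sup_{\widehat T_b}\ \inf_{P\in\mathcal U_T}P\big(|\widehat T_b-T_b^0|\le cm\big)=\Pi_8^*(c),$$
*where the supremum is over all estimators, including randomized ones. The limit is unchanged if $\mathcal U_T$ is restricted to bursts of the form*
$$\sigma_t^2=1+\frac{r^2m}{a^2}\Big(1+\frac{b^2\,|Tt-T_b^0|}{4m^2}\Big)^{-2}, \tag{4.1}$$
*with $(a,b)$ a fixed pair attaining $\Pi_8^*(c)$.*

To see where the number 8 comes from, ignore the floor and let $g$ be a smooth even variance profile in observation time. Then $a^2=mr^2/g(0)$ and $b^2=\frac12m^2\int(g'/g)^2$. The Cauchy–Schwarz inequality gives
$$4\sqrt{g(0)}\le\int\frac{|g'|}{\sqrt g}\le\Big(\int g\Big)^{1/2}\Big(\int(g'/g)^2\Big)^{1/2}.$$
Since $\int g\le VT=r^2m^3$, this says $a^2b^2\ge8$. Equality requires the inverse-square shape in (4.1).

The main work is to attain this bound without knowing $g$ or assuming it smooth. We estimate only the height of the burst. We then apply the score of the least favorable shape of that height to local log realized variances. By Jensen's inequality, this score is asymptotically at least as informative under every other admissible shape.

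**Remark 4.1.** The upper bounds are proved conditionally on the two end segments. They use the value of $r$ only through the moment relations (S.2) below, which remain true if $r$ is replaced by an estimate $\widehat r$ from those segments with $\widehat r/r\to1$ uniformly in probability. One such estimate is $\widehat r^{\,2}=(\widehat\theta_2-\widehat\theta_1)'\widehat\Sigma(\widehat\theta_2-\widehat\theta_1)$, with $\widehat\Sigma$ the sample covariance of the regressors on those segments.

## 5 Implications for Inference

### 5.1 Shortest Confidence Intervals

Let $\ell_T(\alpha)$ be the infimum of those $\ell$ for which some interval $\widehat T_b\pm\ell$, possibly randomized, has coverage at least $1-\alpha$ throughout $\mathcal U_T$.

**Corollary 5.1.** *Under the conditions of Theorem 4.1, for each $\alpha\in(0,1)$ we have $\ell_T(\alpha)/m\to c_\alpha$, the unique solution of $\Pi_8^*(c)=1-\alpha$. Moreover,*
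$$\Big(\tfrac12\overline\Phi^{-1}(\alpha/2)\Big)^{4/3}\le c_\alpha\le\Big(\tfrac12\overline\Phi^{-1}(\alpha/4)\Big)^{4/3}.$$

In particular $0.97\le c_{0.05}\le1.17$, and $c_\alpha\sim(\frac12\log(1/\alpha))^{2/3}$ as $\alpha\downarrow0$.

### 5.2 Comparison with the Design of Casini and Perron

At $r\asymp T^{-1/4}$ and $L=0$, the minimax error is of order $T^{1/2}$ observations, and Proposition 3.1 gives a burst under which least-squares misses by $T^{3/4}$. CP's bound of $T^\kappa$ observations is smaller than both. There is no conflict, because their burst is short and has sharp edges, so it discloses the date.

Indeed, in their design $v_k$ is of order $\sqrt T$ on sampling intervals inside the window and is bounded on those outside it. With probability tending to one, no interval outside has $\widehat e_k^{\,2}>T^{1/4}$, while the first and last intervals inside do. The midpoint of the first and last exceedances is then within one observation of $T_b^0$. Within model (2.1), their rate $T^{1-\kappa}$ can thus be raised to $T$ if that particular shape is trusted. Theorems 3.1 and 4.1 describe what remains possible when it is not.

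## 6 Conclusions

We obtained the minimax rate for dating a break at the center of a nearly symmetric volatility burst, and the exact constant for symmetric unimodal bursts when $Tr^4\to\infty$. A symmetric burst can slow least-squares by a polynomial factor relative to the best procedure, because the burst itself carries information about the date. The results assume Brownian regressors, deterministic volatility and known $(V,L,H)$. We have not treated leverage effects, adaptation to $(L,H)$, or finite-sample performance.

# Supplemental Material: Mathematical Proofs

## S.1 Notation and Preliminary Results

We write $\tau$ for $T_b^0$, and all statements are for $T$ large. The constant $C$ may change between occurrences. It does not depend on $T$ or on the law in $\mathcal P_T$.

We use the Hájek–Rényi inequality in the following form. If the $\eta_k$ are independent and centered with variances at most $s^2$, then
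$$P\Big(\sup_{D\ge D_0}D^{-1}\Big|\sum_{k\le D}\eta_k\Big|\ge x\Big)\le\frac{2s^2}{x^2D_0}. \tag{S.1}$$

**Lemma S.1.** *There are events, determined by the two end segments and with probability tending to one uniformly over $\mathcal P_T$, on which the following holds. Conditionally on those segments, the pairs $(\widehat e_k,z_k)$ are independent, centered and Gaussian, with*
$$\mathbb Ez_k^2=r^2(1+o(1)),\qquad \mathbb E\widehat e_kz_k=\pm\frac{r^2}2(1+o(1)),\qquad s_k\triangleq\mathbb E\widehat e_k^{\,2}=v_k+\frac{r^2}4(1+o(1)). \tag{S.2}$$
*The sign is positive exactly when $k>\tau$. The $o(1)$ terms are bounded by one deterministic null sequence.*

*Proof.* On each end segment, $\mathbb E\|\sum x_k\sqrt{v_k}\varepsilon_k\|^2\le T(1+V)\operatorname{tr}\Sigma$ and $T_0^{-1}\sum x_kx_k'\to\Sigma$ in probability. Both coefficient errors are therefore $O_p(T^{-1/2})$, uniformly. Take the event on which they are at most $r(Tr^2)^{-1/4}$. On it, $\widehat e_k=x_k'(\pm\delta/2+o(r))+\sqrt{v_k}\varepsilon_k$ and $z_k=x_k'(\delta+o(r))$. $\square$

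Sections S.2 and S.7 are conditional on end segments in this event. For any centered Gaussian pair $(e,z)$, linearity of $\mathbb E(z\mid e)$ gives
$$\mathbb E\big[ez\mathbf 1\{e^2\le K\}\big]=\mathbb E(ez)\,\chi(K/\mathbb Ee^2),\qquad \mathbb E\big[e^2z^2\mathbf 1\{e^2\le K\}\big]\le K\,\mathbb Ez^2. \tag{S.3}$$

The definition of $m_T$ is equivalent to
$$n_T\le T,\qquad\sqrt{n_T}\le m_T,\qquad Ln_T(n_T/T)^H\le m_T, \tag{S.4}$$
with equality in at least one of the three. Since $Tr^2\to\infty$, each term defining $m_T$ is at most $C\sqrt T/r$. Hence $m_T\le Cn_T$ and $m_T=o(T)$. Also $m_T\to\infty$.

## S.2 Proof of Theorem 3.1(i)

Put $p_k\triangleq\mathbb EI_k$ and $p(i,j]\triangleq\sum_{i<k\le j}p_k$. We have $K\asymp r^2m_T$, and by Markov's inequality
$$\sum_kp_k\le K^{-1}\sum_ks_k\le n/8. \tag{S.5}$$
The function $s\mapsto2\overline\Phi(\sqrt{K/s})$ has derivative at most $1/K$ in $s$ and at most one in $\log s$. Assumption 2.3(ii) gives $|\log v_{\tau+j}-\log v_{\tau+1-j}|\le L(j/T)^H$. By (S.2) and (S.4),
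$$\omega\triangleq\max_{1\le j\le2n}|p_{\tau+j}-p_{\tau+1-j}|\le L(2n/T)^H+2r^2/K,\qquad n\omega\le Cm_T. \tag{S.6}$$

It suffices to treat large $M$. Consider the comparisons between $\tau$ and dates at distance $D\ge Mm_T$. By (S.1) and (S.3), outside an event of probability at most $CK/(r^2Mm_T)\le C/M$, all of them satisfy
$$|Q-\mathbb EQ|<\chi_0r^2D/54. \tag{S.7}$$
For $|t-\tau|\le n$, the quantity $|A(t)-\mathbb EA(t)|$ is at most four times the largest absolute partial sum of $I_k-p_k$ over $(\tau-2n,\tau+2n]$. By Kolmogorov's inequality and $n\le m_T^2$, outside an event of probability at most $C/M^2$,
$$\max_{|t-\tau|\le n}|A(t)-\mathbb EA(t)|\le Mm_T/24. \tag{S.8}$$

We show that $\tau$ wins all these comparisons when (S.7) and (S.8) hold. Let $\bar t$ be the rounded midpoint of the pair and let $d\triangleq|\tau-\bar t|$, so that $d\ge D/3$. We treat an opponent to the left of $\tau$, the other case being its mirror image. Every term of $\mathbb EQ$ is then negative. By (S.7), the statistic $Q$ cannot decide against $\tau$.

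*Case 1: $p(\bar t,\tau]\le d/2$.* At least $d/3$ indices in $(\bar t,\tau]$ have $p_k\le3/4$, and hence $\chi(K/s_k)\ge\chi_0$. By (S.2) and (S.3),
$$\mathbb EQ\le-\frac{r^2}3\,\chi_0\,\frac d3\le-\frac{\chi_0r^2D}{27}.$$
By (S.7), $Q$ decides for $\tau$.

*Case 2: $p(\bar t,\tau]>d/2$.* By (S.5), $d<n/4$. The reflection $k\mapsto2\tau+1-k$ maps $(\bar t-i,\bar t]$ onto $(\bar t+2d,\bar t+2d+i]$. For $i\le n$, therefore,
$$\begin{aligned}p(\bar t,\bar t+i]-p(\bar t-i,\bar t]&\ge p(\bar t,\bar t+i]-p(\bar t+2d,\bar t+2d+i]-n\omega\\&=p(\bar t,\bar t+2d]-p(\bar t+i,\bar t+i+2d]-n\omega.\end{aligned}$$
Each index lies in at most $2d$ of the intervals $(\bar t+i,\bar t+i+2d]$. Averaging over $i$ and using (S.5) and (S.6),
$$\mathbb EA(\bar t)\ge\frac d2-\frac{2d}n\cdot\frac n8-n\omega\ge\frac{Mm_T}{12}-Cm_T.$$
For large $M$, (S.8) gives $A(\bar t)>0$, so $\tau$ wins.

Thus $\mathrm{rad}(\tau)<Mm_T$. If $\widetilde T_b\ne\tau$, one of these two dates beats the other, so
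$$|\widetilde T_b-\tau|\le\max\{\mathrm{rad}(\widetilde T_b),\mathrm{rad}(\tau)\}=\mathrm{rad}(\tau).\qquad\square$$

## S.3 Proof of Theorem 3.1(ii)

Fix $\theta$, $\delta$ and $\tau_0=\lfloor T/2\rfloor$. Take a constant $\epsilon\le1/4$ so small that $\epsilon m_T\le n_T$. For each integer $0\le d\le\epsilon m_T$, we construct $P_d\in\mathcal P_T$ with break date $\tau_0+d$ and $\mathrm{KL}(P_0,P_d)\le C\epsilon$. If $v_k$ and $v_k'$ are the variances under $P_0$ and $P_d$, then
$$\mathrm{KL}(P_0,P_d)=\frac12\sum_k\Big(\frac{v_k}{v_k'}-1-\log\frac{v_k}{v_k'}\Big)+\sum_{\tau_0<k\le\tau_0+d}\frac{r^2}{2v_k'}. \tag{S.9}$$
There is one construction for each possible equality in (S.4).

*Case $n_T=T$.* Take $\sigma\equiv1$. Then (S.9) equals $dr^2/2\le\epsilon/2$.

For the other two cases, put
$$f(x)\triangleq\log(1+x^2/n_T^2),\qquad g(x)\triangleq1+\tfrac14Vr^2m_T\,e^{-f(x)}.$$
Then $\int(g-1)\le VT$ and $|\log g(x)-\log g(x')|\le|f(x)-f(x')|$. Since $g\ge Vr^2m_T/8$ on $[-n_T,n_T]$, the second sum in (S.9) is at most $4\epsilon/V$ in both constructions.

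*Case $\sqrt{n_T}=m_T$.* Under $P_d$ take $\sigma_t^2=g(Tt-\tau_0-d)$, which is symmetric about the break. From $|f'(x)|\le C/(n_T+|x|)$ we get $|\log(v_k/v_k')|\le Cd/(n_T+|k-\tau_0|)$. The first sum in (S.9) is at most $Cd^2/n_T\le C\epsilon^2$.

*Case $Ln_T(n_T/T)^H=m_T$.* Take $\sigma_t^2=g(Tt-\tau_0)$ for every $d$, so that the first sum vanishes. The function $f$ is even, with $|f'|\le1/n_T$ and $|f''|\le2/n_T^2$. Hence, for $x>0$,
$$|f(d+x)-f(d-x)|\le\min\Big\{\frac{2d}{n_T},\frac{4dx}{n_T^2}\Big\}\le\frac{4d}{n_T}\Big(\frac x{n_T}\Big)^H\le L\Big(\frac xT\Big)^H.$$
So Assumption 2.3(ii) holds about $\tau_0+d$.

By Pinsker's inequality, the total variation distance between $P_0$ and each $P_d$ is at most $C\sqrt\epsilon$. Choose $\epsilon$ so that this is below $\min\{1/3,(1-\alpha)/2\}$, and let $d_1=\lfloor\epsilon m_T\rfloor$. The events $\{|\widehat T_b-\tau_0|<d_1/2\}$ and $\{|\widehat T_b-\tau_0-d_1|<d_1/2\}$ are disjoint. Their probabilities under $P_0$ and $P_{d_1}$ therefore sum to at most $4/3$, which proves the first claim.

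Under $P_0$, a valid confidence set contains each of $\tau_0,\ldots,\tau_0+d_1$ with probability at least $(1-\alpha)/2$. Summing these probabilities proves the second claim. $\square$

## S.4 Proof of Proposition 3.1

For $|t-\tau|\le w$, let $\mathbf X_t$ have rows $(x_k',\,x_k'\mathbf 1\{k>t\})$, and let $\mathbf P_t$ be the projection on its columns. At the true coefficients, the residual vector for date $t$ is $e+\Delta_t$. Here $e_k=\sqrt{v_k}\varepsilon_k$, and $\Delta_t$ has entries $\pm x_k'\delta$ between $t$ and $\tau$ and zeros elsewhere. Thus
$$\mathrm{SSR}(t)=\|e+\Delta_t\|^2-\|\mathbf P_t(e+\Delta_t)\|^2.$$
Uniformly in $t$, we have $(\mathbf X_t'\mathbf X_t)^{-1}=O_p(T^{-1})$ and $\mathbf X_t'\Delta_t=O_p(wr)=O_p(\sqrt T)$. Kolmogorov's inequality gives $\mathbf X_t'e=O_p(\sqrt T)$. The projection term is therefore $O_p(1)$, while $r^2w\to\infty$. By the law of large numbers and Donsker's theorem,
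$$\frac{\mathrm{SSR}(\tau+\lfloor uw\rfloor)-\mathrm{SSR}(\tau)}{r^2w}\Rightarrow|u|+\sqrt{2V}\,W(u)\qquad\text{on }[-1,1].$$
If $|\widehat T_b^{\mathrm{LS}}-\tau|\le\epsilon w$, the minima of the left side over $[-\epsilon,\epsilon]$ and over $[-1,1]$ coincide. This event is closed, so the upper limit of its probability is at most its probability for the limit process. That probability tends to zero with $\epsilon$, because the limit process is continuous, vanishes at zero and has an a.s. negative minimum. $\square$

## S.5 Proof of Lemma 4.1

Write $\Lambda=\Lambda_{a,b}$. It is a.s. positive and continuous, and decays exponentially.

*(i)* Fix an integer $J>c$. On $[-J,J]$ write $aW(u)=\xi_Ju+W^\circ(u)$, where $\xi_J=a\{W(J)-W(-J)\}/(2J)$ is normal and independent of $W^\circ$. Let $\Lambda^\circ(u)=\Lambda(u)e^{-\xi_Ju}$, and condition on $\Lambda^\circ$. The functions
$$\varphi_d(x)\triangleq\log\int_{d-c}^{d+c}\Lambda^\circ(u)e^{xu}\,du,\qquad|d|\le J-c,$$
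are smooth and convex. The derivative $\varphi_d'(x)$ is a mean over the window, so it is strictly increasing in $d$. The convex function $\max_d\varphi_d$ is differentiable outside a countable set. At a point of differentiability all maximizers have the same derivative, so there is only one. Since $\xi_J$ has a density and $J$ is arbitrary, $\widehat u_c$ is a.s. unique.

The next step is Pitman's (1939) argument, in the change-of-measure form used by Dieker and Yakir (2014). By the Cameron–Martin theorem, the process $\Lambda^v\triangleq\Lambda(v+\cdot)/\Lambda(v)$ has, under $\Lambda(v)\,dP$, the law of $\Lambda$ under $P$. Call a rule $\widehat u$ equivariant if $\widehat u(\Lambda^v)=\widehat u(\Lambda)-v$. Since $1/\int\Lambda=\Lambda^v(-v)/\int\Lambda^v$, such a rule satisfies, for Borel $B$,
$$\mathbb E\Big[\mathbf 1\{\widehat u-v\in B\}\frac{\Lambda(v)}{\int\Lambda}\Big]=\mathbb E\Big[\mathbf 1\{\widehat u\in B\}\frac{\Lambda(-v)}{\int\Lambda}\Big].$$
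Integrating over $v$ gives
$$P(\widehat u\in B)=\mathbb E\Big[\int_{\widehat u-B}\Lambda\Big/\int\Lambda\Big].$$
So $\widehat u$ has no atoms, and $P(|\widehat u|\le c)\le\mathbb E\mathcal M_c(\Lambda)$, with equality for $\widehat u_c$.

*(ii)* By equivariance, $P(\widehat u_c\le-c)=\mathbb E[\Lambda(2c)\mathbf 1\{\widehat u_c\le c\}]$. Since $\log\Lambda(2c)\sim\mathscr N(-2\varrho^2,4\varrho^2)$,
$$P(|\widehat u_c|>c)\ge\mathbb E\min\{1,\Lambda(2c)\}=2\overline\Phi(\varrho).$$

For the other bound, let $\mathcal N$ be the set of $t$ such that $\Lambda(t)>\Lambda(v)$ whenever $|v-t|\ge2c$. Any two of its points are less than $2c$ apart. Let $\widehat u$ be the midpoint of its convex hull, or $\widehat u_c$ if $\mathcal N$ is empty. This rule is equivariant, and $0\in\mathcal N$ implies $|\widehat u|\le c$. By part (i) and symmetry,
$$1-\Pi_c(a,b)\le2P\Big(\sup_{v\ge2c}\Lambda(v)\ge1\Big)\le2P\Big(a\sup_{v\ge2c}\frac{W(v)}v+b\xi\ge\frac{\varrho^2}c\Big).$$
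By time inversion and the reflection principle, the last supremum has the law of $|\xi'|/\sqrt{2c}$, with $\xi'$ standard normal and independent of $\xi$. Each of $\pm a\xi'/\sqrt{2c}+b\xi$ has standard deviation $\varrho/c$. The right side is thus at most $4\overline\Phi(\varrho)$.

*(iii)* The ratio $\mathcal M_c(\Lambda_{a,b})$ is a.s. continuous in $(a,b,c)$ and strictly increasing in $c$. By bounded convergence, so is $\Pi_c(a,b)$. Write $b=s\sqrt\beta/a$ with $s\ge1$. For $(\beta,c)$ in a compact set, part (ii) allows the infimum to be restricted to a fixed compact set of pairs $(a,s)$. The infimum is therefore attained and continuous. Attainment also makes it strictly increasing in $c$. $\square$

## S.6 Proof of Theorem 4.1: No Estimator Does Better

Assumption 4.1 gives $m^2/T\to0$ and $r^2m=VT/m^2\to\infty$. Fix $\theta$, $\delta$ and $(a,b)$ with $a^2b^2\ge8$. Put $w=4/b^2$ and
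$$g(x)\triangleq1+a^{-2}r^2m\,\big(1+|x|/(wm^2)\big)^{-2}.$$
Then $\int(g-1)=8VT/(a^2b^2)\le VT$. Let $P_t\in\mathcal U_T$ have break date $t$ and $\sigma_s^2=g(Ts-t)$, which is (4.1).

*Step 1: likelihood ratios.* We claim that under $P_\tau$, for any sequence $\tau=T/2+O(m)$,
$$dP_{\tau+\lfloor um\rfloor}/dP_\tau\Rightarrow\Lambda_{a,b}(u)\quad\text{uniformly on compact sets.} \tag{S.10}$$
Write $d=\lfloor um\rfloor$, $j=k-\tau$, $g_j=\int_{j-1}^jg$ and $\Delta_j(d)=\log(g_{j-d}/g_j)$. The log likelihood ratio equals
$$\frac12\sum_k(\varepsilon_k^2-1)(1-e^{-\Delta_j})-\frac12\sum_k(e^{-\Delta_j}-1+\Delta_j)-\sum_k{}^{\!*}\ \frac{\operatorname{sgn}(d)\,x_k'\delta\sqrt{g_j}\,\varepsilon_k+(x_k'\delta)^2/2}{g_{j-d}},$$
where the starred sum runs over the $|d|$ observations between the two dates.

In the starred sum, $g_j$ and $g_{j-d}$ equal $g(0)(1+O(m^{-1}))$. Replacing them by $g(0)\sim r^2m/a^2$ costs $O_p(m^{-1/2})$, uniformly. By Donsker's theorem, the third term converges to $aW(u)-a^2|u|/2$.

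For the other two terms, $|(\log g)'(x)|\le2/(wm^2+|x|)$ yields
$$|\Delta_j(d)-\Delta_j(d')|\le\frac{C|d-d'|}{m^2+|j|}\qquad\text{for }d,d'=O(m). \tag{S.11}$$
Let $\psi(y)\triangleq2\operatorname{sgn}(y)/(w+|y|)$, so that $\int\psi^2=2b^2$. Since $r^2m\to\infty$, we have $m\Delta_{\lfloor ym^2\rfloor}(d)\to u\psi(y)$ for $y\ne0$. By (S.11) and dominated convergence,
$$\sum_j\big\{\Delta_j(d)-u\,\psi(j/m^2)/m\big\}^2\to0.$$
Also $\max_j|\Delta_j|=O(m^{-1})$, and the range of $j/m^2$ expands to $\mathbb R$. Hence the second term tends to $-b^2u^2/2$, uniformly by (S.11). The first term equals
$$\frac u{2m}\sum_{|j|>m^{3/2}}\psi(j/m^2)(\varepsilon_k^2-1)+o_p(1).$$
The leading part is independent of the starred sum and converges to $b\xi u$ by Lyapunov's theorem. By (S.11), increments of the first term have second moment at most $C(d-d')^2/m^2$, so Kolmogorov's criterion gives tightness. This proves (S.10).

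*Step 2: averaging.* Let $\mathcal I$ be the set of integers within $Jm$ of $T/2$, and let $f_t$ be the density of $P_t$. For any estimator, randomized or not,
$$\min_{t\in\mathcal I}P_t(|\widehat T_b-t|\le cm)\le\frac1{|\mathcal I|}\int\max_D\sum_{t\in\mathcal I,\,|t-D|\le cm}f_t=\frac1{|\mathcal I|}\sum_{\tau\in\mathcal I}\mathbb E_\tau\frac{\max_D\sum_{t\in\mathcal I,\,|t-D|\le cm}f_t}{\sum_{t\in\mathcal I}f_t}.$$
By (S.10) and bounded convergence, the right side tends to
$$\frac12\int_{-1}^1\mathbb E\,\mathcal M_c\big(\Lambda_{a,b}\mathbf 1_{[-J(1+s),\,J(1-s)]}\big)\,ds.$$
As $J\to\infty$, this tends to $\Pi_c(a,b)$ by Lemma 4.1(i). Choosing $(a,b)$ to attain $\Pi_8^*(c)$ bounds the upper limit in the theorem by $\Pi_8^*(c)$, using only the family (4.1). $\square$

## S.7 Proof of Theorem 4.1: The Bound Is Attained

Fix $\eta>0$. We construct estimators whose worst-case coverage has lower limit at least $\Pi_8^*(c)-2\eta$.

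*Step 1: constants.* For $M>1$, let $\nu$ be the probability density proportional to $(1+y)^{-2}$ on $[1/M,M]$. As $M\to\infty$,
$$E_M\triangleq-\int\nu\log\nu\to2,\qquad\Gamma_M\triangleq\int_0^\infty\Big(\int_x^\infty\nu\Big)^2dx\to1.$$
Choose $R$ and $a_0$ with $2\overline\Phi(R/2)\le\eta$ and $4\overline\Phi(a_0\sqrt{c/2})\le\eta$. By Lemma 4.1(iii), choose $\beta\in(0,8)$ with $\Pi_\beta^*(c)\ge\Pi_8^*(c)-\eta$. Finally choose $M$, and then $\epsilon>0$, so that
$$E_M-\log(1+\epsilon Ma_0^2)\ge(\beta\Gamma_M/2)^{1/2}. \tag{S.12}$$

*Step 2: the estimator.* Let $U_k\triangleq\widehat e_k/\sqrt{r^2m}+\sqrt\epsilon\,\varepsilon_k^*$, where the $\varepsilon_k^*$ are auxiliary independent standard normals. Divide the indices in $(T_0,T-T_0]$ into consecutive blocks of length $l=\lfloor\sqrt m\rfloor$, dropping any remainder. Let $\widehat F(k)$ be the logarithm of the average of $U^2$ over the block containing $k$, and put
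$$B_i(t)\triangleq\sum_{j=1}^i\big\{\widehat F(t+j)-\widehat F(t+1-j)\big\}.$$
With $\widetilde T_b$ from Algorithm 1, $n_1=\lfloor m^{3/2}\rfloor$ and $n_2=\lfloor m^2\rfloor$, define
$$\mathcal W\triangleq\{t\in\mathbb Z:|t-\widetilde T_b|\le m\log m\},\qquad\mathcal C\triangleq\{t\in\mathcal W:|B_{n_1}(t)|\le m^{4/5},\ |B_{n_2}(t)|\le Rm\}.$$
Let $\widehat S\triangleq\max\{\epsilon,\exp\widehat F(\widetilde T_b+\lfloor m^{5/4}\rfloor)\}$ and $\widehat w\triangleq1/(2\widehat S)$, and set
$$\mathcal L(t)\triangleq-\frac1{\widehat S}\sum_{T_0<k\le t}\frac{U_kz_k\mathbf 1\{|U_k|\le\log m\}}{\sqrt{r^2m}},\qquad G(t)\triangleq\frac{\int B_{\lfloor y\widehat wm^2\rfloor}(t)\,\nu(y)\,dy}{2m\sqrt{\widehat w\Gamma_M}}.$$
Let $\check T_b$ be the smallest integer maximizer of
$$D\mapsto\sum_{t\in\mathcal W,\,|t-D|\le cm}\exp\{\mathcal L(t)-G(t)^2/2\}.$$
The estimator is $\min\mathcal C$ if $\mathcal C$ is nonempty with diameter at most $cm$, and $\check T_b$ otherwise. All the required observations are available because $m^2=o(T)$. The estimator lies within $cm$ of $\tau$ on the event
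$$\{\tau\in\mathcal C\}\cap\big(\{\operatorname{diam}\mathcal C\le cm\}\cup\{|\check T_b-\tau|\le cm\}\big). \tag{S.13}$$

Take any sequence of laws in $\mathcal U_T$ and any end segments allowed by Lemma S.1. It suffices to show that every subsequence has a further subsequence along which the probability of (S.13) has lower limit at least $\Pi_8^*(c)-2\eta$.

Since $m\asymp m_T$, Section S.2 gives $\widetilde T_b-\tau=O_p(m)$. With probability tending to one, $\mathcal W$ therefore contains all dates within $\frac12m\log m$ of $\tau$ and none farther than $2m\log m$. From now on, $|t-\tau|\le2m\log m$.

*Step 3: decomposition of $B_i$.* Define $F_j$ by $e^{F_j}=\epsilon+(v_{\tau+j}+r^2/4)/(r^2m)$. By (S.2) and symmetry, $U_{\tau+j}$ and $U_{\tau+1-j}$ both have variance $e^{F_j}(1+o(m^{-1}))$. The sequence $F_j$ is nonincreasing and at least $\log\epsilon$. Symmetry also gives $\sum_{j\le\pi_0T}(v_{\tau+j}-1)\le VT/2$. Hence, for fixed $y>0$,
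$$m^{-2}\sum_{j\le ym^2}e^{F_j}\le\tfrac12+\epsilon y+o(1). \tag{S.14}$$
In particular $F_1\le C\log m$.

Let $\zeta(k)$ be the logarithm of the block average of the standardized squares $U^2/\mathbb EU^2$. Pathwise, $\widehat F(k)-\zeta(k)$ lies between the smallest and the largest log variance in the block. The oscillations of $F$ over the blocks sum to at most $2(F_1-\log\epsilon)$. Consequently, uniformly for $i=O(m^2)$,
$$B_i(t)=\overline B_i(t)+N_i(t)+O(\sqrt m\log m)+o(i/m). \tag{S.15}$$
Here $N_i$ is $B_i$ with $\zeta$ in place of $\widehat F$, and $\overline B_i$ is $B_i$ with the symmetric profile $F$ in place of $\widehat F$. For $0\le d\le i$, cancellation gives
$$\overline B_i(\tau\mp d)=\pm\Big(2\sum_{j\le d}F_j-\sum_{i-d<j\le i+d}F_j\Big). \tag{S.16}$$

Across blocks, the $\zeta$ are i.i.d. copies of $\log(\chi_l^2/l)$, where $\chi_l^2$ is chi-squared with $l$ degrees of freedom. The variable $\sqrt l(\zeta-\mathbb E\zeta)$ has variance tending to 2 and bounded fourth moments. The mean of $\zeta$ cancels in $N_i$. Kolmogorov's inequality and the invariance principle give
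$$\max_t|N_{n_1}(t)|=O_p(m^{3/4}),\qquad m^{-1}N_{\lfloor ym^2\rfloor}(t)\Rightarrow2W^*(y), \tag{S.17}$$
where $W^*$ is a standard Wiener process. The convergence is uniform for bounded $y$. It is also uniform in $t$, because $|t-\tau|=o(m^2)$. Since $\overline B_i(\tau)=0$,
$$P(\tau\in\mathcal C)\to1-2\overline\Phi(R/2)\ge1-\eta. \tag{S.18}$$

*Step 4: bursts that disclose the date.* Let $j_0=\lceil m^{7/8}\rceil$ and $j_1=\lfloor n_1/2\rfloor$. By compactness and Helly's theorem, pass to a subsequence along which
$$F_{j_0}-F_{j_1}\to\Delta\in[0,\infty],\qquad e^{F_{j_1}}\to S\in[\epsilon,\infty],\qquad\exp F_{\lceil ym^2\rceil}\to\gamma(y).$$
The last limit holds at the continuity points of a nonincreasing function $\gamma$ on $(0,\infty)$. By (S.14) and Fatou's lemma,
$$\epsilon\le\gamma\le S,\qquad\int_0^y\gamma\le\tfrac12+\epsilon y. \tag{S.19}$$

Suppose $\Delta>0$. For $|t-\tau|\ge j_0$, (S.16) and monotonicity give $|\overline B_{n_1}(t)|\ge2j_0(F_{j_0}-F_{j_1})$. This is of larger order than $m^{4/5}$.

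Suppose instead that $S=\infty$. For $|t-\tau|\ge cm/2$ we get $|\overline B_{n_2}(t)|\ge cm(F_{j_1}-F_{\lfloor n_2/2\rfloor})$. This is of larger order than $m$, since $F_{\lfloor n_2/2\rfloor}$ is bounded by (S.14).

In both cases, (S.15) and (S.17) imply $\operatorname{diam}\mathcal C\le cm$ with probability tending to one. By (S.18), the probability of (S.13) then has lower limit at least $1-\eta$.

*Step 5: the remaining bursts.* Now let $\Delta=0$ and $S<\infty$, and put $a^2=1/S$ and $w=1/(2S)$. Then $e^{F_j}\to S$ uniformly for $j_0\le j\le j_1$. There are at most $T$ blocks and $l\ge T^{1/7}$, so chi-squared tail bounds give $\max_k|\zeta(k)|\to0$ in probability. Hence $\widehat S\to S$ and $\widehat w\to w$ in probability.

Consider the summands of $\mathcal L$, without the factor $-1/\widehat S$. By (S.3), the $2j_0$ summands nearest to $\tau$ have means $O(m^{-1})$ and variances $O(m^{-1}\log^2m)$. Their partial sums are therefore uniformly $o_p(1)$. The other summands in range are independent, with means $\pm(1+o(1))/(2m)$, variances $S(1+o(1))/m$ and fourth moments $O(m^{-2})$. Thus, uniformly on compact sets,
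$$\mathcal L(\tau+\lfloor um\rfloor)-\mathcal L(\tau)\Rightarrow aW(u)-a^2|u|/2. \tag{S.20}$$
By (S.1), for each fixed $J$, with probability at least $1-CS/J-o(1)$,
$$\mathcal L(t)-\mathcal L(\tau)\le-\frac{a^2|t-\tau|}{4m}\qquad\text{whenever }Jm\le|t-\tau|\le2m\log m. \tag{S.21}$$

Next, $\sum_{j\le j_0}|F_j|=o(m)$. At continuity points $y$ of $\gamma$, (S.16) therefore gives
$$m^{-1}\overline B_{\lfloor ym^2\rfloor}(\tau+\lfloor um\rfloor)\to-2u\log\{S/\gamma(y)\}.$$
The convergence is uniform for bounded $u$, and bounded for $y$ in compact subsets of $(0,\infty)$. The kernel $\widehat w^{-1}\nu(\cdot/\widehat w)$ converges in $L^1$, in probability, to $w^{-1}\nu(\cdot/w)$. Together with (S.15) and (S.17), this yields, uniformly on compact sets,
$$G(\tau+\lfloor um\rfloor)\Rightarrow\xi-bu, \tag{S.22}$$
where
$$\xi=\frac{\int W^*(wy)\nu(y)\,dy}{\sqrt{w\Gamma_M}}\sim\mathscr N(0,1),\qquad b=\frac\mu{\sqrt{w\Gamma_M}},\qquad\mu\triangleq\int\log\frac S{\gamma(wy)}\,\nu(y)\,dy\ge0.$$
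After centering, the blocks within $2m\log m$ of $\tau$ contribute $o_p(m)$ to $N_i$. So (S.20) and (S.22) hold jointly, with $\xi$ independent of $W$.

Regard $\mathbf 1\{t\in\mathcal W\}\exp\{\mathcal L(t)-G(t)^2/2\}$, divided by $\exp\{\mathcal L(\tau)-G(\tau)^2/2\}$, as a step function of $u=(t-\tau)/m$. By (S.20) and (S.22), it converges in law to $\Lambda_{a,b}$ on compact sets. Since $-G(t)^2\le0$ and $G(\tau)=O_p(1)$, the bound (S.21) extends this to convergence in both the supremum norm and $L^1(\mathbb R)$. The normalized window sums thus converge uniformly to $d\mapsto\int_{d-c}^{d+c}\Lambda_{a,b}$. This limit vanishes at infinity and has a unique maximizer with an atomless law. Hence
$$P(|\check T_b-\tau|\le cm)\to\Pi_c(a,b).$$

*Step 6: the information inequality.* If $a>a_0$, Lemma 4.1(ii) gives $\Pi_c(a,b)\ge1-\eta$. If $a\le a_0$, Jensen's inequality and (S.19) give
$$E_M-\mu=\int\log\frac{\gamma(wy)}{S\,\nu(y)}\,\nu(y)\,dy\le\log\Big(\frac1{Sw}\int_0^{Mw}\gamma\Big)\le\log(1+\epsilon Ma^2).$$
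By (S.12), $a^2b^2=2\mu^2/\Gamma_M\ge\beta$, and so $\Pi_c(a,b)\ge\Pi_8^*(c)-\eta$. In either case, (S.18) shows that the probability of (S.13) has lower limit at least $\Pi_8^*(c)-2\eta$. Since $\eta$ was arbitrary, this and Section S.6 prove the theorem. $\square$

## S.8 Proof of Corollary 5.1

The minimum of $\varrho^2=a^2c/2+b^2c^2$ over $a^2b^2\ge8$ is $4c^{3/2}$. By Lemma 4.1(ii),
$$2\overline\Phi(2c^{3/4})\le1-\Pi_8^*(c)\le4\overline\Phi(2c^{3/4}).$$
Together with Lemma 4.1(iii), this shows that $c_\alpha$ exists, is unique and obeys the stated bounds. By Theorem 4.1, for large $T$ the half-length $cm$ permits uniform coverage $1-\alpha$ if $c>c_\alpha$, and does not if $c<c_\alpha$. $\square$
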